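# Tight Convergence Rates for Expert-Routed Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a federated mixture of experts, each client applies only the part of its gradient that lies in the activated expert subspace. Yuan et al. analyzed this update when the discarded gradient energy is at most $\delta^2$. Their guarantee leaves three matters unsettled: 1) the true error floor, 2) the speed of approach to it, and 3) the effect of load balancing. We study these for $\beta$-smooth non-convex objectives with initial gap $\Delta$, bounded variance and dissimilarity, full participation, and $E$ local steps of constant size at most $1/(4\beta E)$. We bound the mean squared gradient norm by $\delta^2$ plus an explicit excess, which contains a new interaction between routing and client drift. The excess is tight up to an absolute constant at every such step size. Tightness holds for at least two equally weighted clients, $E\ge2$ and uniformly bounded dissimilarity, when $2\delta^2$ and the excess are at most $\beta\Delta$. In this setting, with heterogeneous clients and $\delta>0$, tuned federated averaging has worst-case excess $\Theta(T^{-1/2})$ after $T$ rounds, even with exact gradients. Finally, under uniformly bounded dissimilarity, we determine the optimal floor for every guaranteed expert load.

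## 1 Introduction

*Federated Averaging* (FedAvg) [1] alternates local stochastic gradient steps with averaging at a server. In a *Mixture-of-Experts* (MoE) model, a router decides which experts each step may change. Yuan et al. [2] model their FedFMX method as FedAvg with projected local gradients. If the projection discards energy at most $\delta^2$, their main theorem gives

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le \frac{8\Delta}{\kappa\eta ET}+6\big(2M+3(\sigma^2+\delta^2)\big)\Big(\frac2{\kappa^2}+\frac1\kappa\Big). \tag{1}
$$

Here $\eta\le1/(4\beta E)$ is a sufficiently small step size, $\sigma^2$ is the gradient variance, and $M,\kappa$ are moment constants.

Three difficulties stand between (1) and a sharp result. (i) *Inflated Floor:* the second term charges noise, heterogeneity and routing alike, and it does not shrink with $\eta$. (ii) *Routing–Drift Interaction:* local steps change the gradients, and so change what the router may discard. (iii) *Lost Geometry:* treating the residual as an arbitrary bias ignores that it is orthogonal to the applied update.

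This leads to **Key Question I:** *What is the worst-case error of routed FedAvg, jointly in the residual, noise, heterogeneity and step size?* Practical routers are also trained to keep every expert in use, which leads to **Key Question II:** *How far does a guaranteed expert load lower the floor?*

For Question I, we use the decomposition of §3.2 to bound the energy of the applied updates, and then examine only the first steps of each round. For Question II, we use the same decomposition to measure the correlation between routing and sampling. The contributions, stated precisely in §4, are as follows.

- We replace (1) by $\delta^2+O(B+X)$, where $B$ is the usual bound for dense FedAvg and $X$ is an explicit interaction term (Theorem 1). The same bound is false for arbitrary errors of norm $\delta$.
- We prove a matching lower bound under the restrictions given in the abstract (Theorem 2). Routing thus adds a $T^{-1/2}$ term that more clients cannot reduce. A server step size removes this term (Corollary 1).
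- If the dissimilarity is uniformly at most $\zeta^2$ and every expert has load at least $p$, the floor under vanishing steps is $(1-p)\min\{\delta^2,(\zeta^2+\sigma^2)/p\}$. For $\delta^2\le\beta\Delta$, no algorithm that sees only routed gradients can guarantee less (Theorem 3).

## 2 Related Work

### 2.1 Convergence of Federated Averaging

Koloskova et al. [3] and Karimireddy et al. [4] give the standard non-convex guarantees for dense FedAvg. Our term $B$ is their bound, and our use of two step sizes follows [4]. Lower bounds for convex objectives appear in [5–7]. Our instances for $B$ follow this line of work, in particular the iterate bias identified by Glasgow et al. [6], and we claim no novelty for the case $\delta=0$. These analyses assume unbiased local updates and do not cover routing.

### 2.2 Biased and Masked Updates

The closest result apart from (1) is due to Ajalloeian and Stich [8]. For a single SGD sequence with bias at most $\delta$, they prove the bound $\delta^2+2\Delta/(\eta T)+\eta\beta\sigma^2$ and show that the floor is attained. We borrow their polarization step in Lemma 1. Mohtashami et al. [9] analyze masked SGD, while error feedback [10] changes the algorithm to reuse what was discarded.

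In federated training, Zhou et al. [11] relate convergence to parameter coverage. Liu [12] bounds the aggregation bias of unequal projectors through $\bar P-\bar P^2$, where $\bar P$ is their mean. A scalar form of that identity enters our Theorem 3. To our knowledge, no earlier work determines how a bounded residual interacts with local steps.

## 3 Methodology

We define the algorithm in §3.1, decompose its updates in §3.2, and describe the mechanism behind the results in §3.3.

### 3.1 Preliminaries

Let $F=\sum_{i=1}^N\lambda_iF_i$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. In round $t$, every client starts from $w_i^{t,0}=w^t$, and

$$
w_i^{t,e+1}=w_i^{t,e}-\eta P_i^{t,e}g_i^{t,e}\quad(0\le e<E),\qquad 
w^{t+1}=w^t+\gamma\sum_i\lambda_i(w_i^{t,E}-w^t).
$$

Here $g_i^{t,e}=\nabla F_i(w_i^{t,e})+\xi_i^{t,e}$ is a stochastic gradient. The router $P_i^{t,e}$ is an orthogonal projection that may depend on the history and the current sample. The server step size is $\gamma\ge1$, and $\gamma=1$ is the update analyzed in [2]. We write

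$$
\mathcal G=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2,\qquad h=\beta\eta E,\qquad H=\gamma h,\qquad \Lambda=\sum_i\lambda_i^2 .
$$

### 3.2 Update Decomposition

Let $\operatorname{avg}=\frac1{TE}\sum_{t,e,i}\lambda_i$. For arrays indexed by $(t,e,i)$, put $\langle a,b\rangle_*=\operatorname{avg}\mathbb E\langle a,b\rangle$, with norm $\|\cdot\|_*$. The seminorm $\|\cdot\|_m$ is defined in the same way, averaging only over the first $m$ steps of each round. A bar denotes the weighted mean over $(e,i)$ within a round. Define

$$
G=\nabla F(w^t),\qquad c=\nabla F_i(w^t)-G,\qquad d=\nabla F_i(w_i^{t,e})-\nabla F_i(w^t),
$$

$$
u=Pg,\qquad r=g-u,\qquad v=G+d-r .
$$

Then $g=G+c+d+\xi$, $u=v+c+\xi$, $\bar c=0$ and $\mathcal G=\|G\|_*^2$. We abbreviate

$$
U=\|u\|_*,\qquad Y=\|v\|_*,\qquad D=\|d\|_*,\qquad Z=\|c\|_* .
$$

### 3.3 Discussion

Suppose an inactive expert has gradient norm $\delta$ at the start of a round, so that it uses the whole residual budget. If local drift lowers this norm by $\epsilon$, a budget of order $\delta\epsilon$ becomes free, and the router can spend it to stall a second expert. Drift therefore enters the error linearly, whereas in dense FedAvg it enters quadratically.

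Orthogonality limits this effect. Until the drift has built up, all gradient energy above $\delta^2$ must be applied, and the total applied energy is bounded. Balancing these two facts gives the exponent $2/3$ below.

## 4 Theoretical Analysis

We use three assumptions throughout. Proofs are in Appendices A–E.

**Assumption 1** (Smoothness). *Each $\nabla F_i$ is $\beta$-Lipschitz, and $F(w^0)-\inf F\le\Delta$, where $\beta,\Delta>0$.*

**Assumption 2** (Bounded Moments). *Given the history before a step, the noises $\xi_i^{t,e}$ are independent across clients, centered, and have second moment at most $\sigma^2$. For all $w$,*

$$
\sum_i\lambda_i\|\nabla F_i(w)-\nabla F(w)\|^2\le M+M_V\|\nabla F(w)\|^2 .
$$

**Assumption 3** (Bounded Residual). *For all $t,e$, we have $\sum_i\lambda_i\mathbb E\|(I-P_i^{t,e})g_i^{t,e}\|^2\le\delta^2$.*

Assumption 3 is implied by the residual assumption of [2]. That paper defers its moment conditions to an appendix that was not available to us. Assumption 2 is the standard form, and it holds whether $M+M_V\|\nabla F\|^2$ bounds the variance or the second moment of the client gradients. Set

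$$
\zeta^2=M+M_V\delta^2,\qquad \nu=\zeta+\frac{\sigma}{\sqrt E},\qquad A=\frac{\beta\Delta}{HT},\qquad V=A+\zeta^2+\sigma^2 .
$$

The following three lemmas assume $H\le1/4$.

**Lemma 1. Round Descent.** *We have $\langle G,u\rangle_*\le A+\frac H2\|\bar u\|_*^2$, and*

$$
\mathcal G+\tfrac12Y^2\le 2A+\frac{2H\Lambda\sigma^2}{E}+(\delta+D)^2 .
$$

**Lemma 2. Local Drift.** *For $1\le m\le E$,*

$$
\|d\|_m\le hU\sqrt{\frac{m-1}{2E}},\qquad D\le\frac h{\sqrt2}\Big(Y+Z+\frac\sigma{\sqrt E}\Big).
$$

**Lemma 3. Activated Energy.** *We have $U^2\le3(A+Z^2+\sigma^2)$, and for $1\le m\le E$,*

$$
\mathcal G\le\delta^2+\frac{3EU^2}{2m}+h\delta U\sqrt{\frac{2(m-1)}E}.
$$

**Theorem 1. Global Convergence.** *If $H\le1/4$ and $h^2M_V\le1/16$, then for every $T\ge1$,*

$$
\mathcal G\le\delta^2+6B+18X,
$$

*where*

$$
B=A+\frac{H\Lambda\sigma^2}E+h^2\nu^2,\qquad X=\min\Big\{h\delta(\nu+h\delta),\ (h\delta V)^{2/3},\ EV\Big\}.
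$$

Both $B$ and $X$ vanish as $H\to0$ with $HT\to\infty$, so noise and heterogeneity leave the floor. Without any tuning, the proof gives $\mathcal G\le 6\Delta/(\eta ET)+M+3\sigma^2+5\delta^2$ for $\gamma=1$. This improves every term of (1) when $\kappa\le1$.

For identical clients with exact gradients, Theorem 1 gives $\delta^2+O(1/T)$ at a fixed step size. This is false for arbitrary errors of norm $\delta$ (Appendix B). An analysis that uses only the size of the residual therefore cannot prove the theorem.

**Theorem 2. Matching Lower Bound.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma=1$, $\lambda_i=1/N$, $M_V=0$, $N,E\ge2$, $h\le1/4$ and $\delta^2\le\beta\Delta/2$. For all $\sigma,\zeta\ge0$ and $T\ge1$, some instance satisfying Assumptions 1–3 has*

$$
\mathcal G\ge\delta^2+c_0\min\{\beta\Delta,\ B+X\}.
$$

*It has an always-active backbone and at most three scalar experts. Its router depends only on the client, the current model and the current sample, and $\|r\|\le\delta$ always holds.*

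The cap $\beta\Delta$ is the trivial scale, since $\|\nabla F(w^0)\|^2\le2\beta\Delta$. Below it, the worst-case excess over $\delta^2$ is $\Theta(B+X)$.

All three entries of $X$ are needed. For $\sigma=0$ and $T\to\infty$, the order of $X$ is $h\delta\zeta$ when $h\delta\le\zeta$. It is $(h\delta\zeta^2)^{2/3}$ when $\zeta\le h\delta\le E^{3/2}\zeta$, and $E\zeta^2$ beyond that.

**Corollary 1. Tuned Rates.** *(a) In the setting of Theorem 2, fix all parameters except $\eta$ and $T$, with $\delta\nu>0$. For all large $T$, with absolute implied constants,*

$$
\inf_{0<h\le1/4}\ \sup_{\rm instances}\mathcal G=\delta^2+\Theta\left(\sqrt{\frac{\beta\Delta}T\Big(\frac{\sigma^2}{NE}+\delta\zeta+\frac{\delta\sigma}{\sqrt E}\Big)}\right).
$$

*(b) Under Assumptions 1–3 alone, for every $T$ there are $\eta$ and $\gamma$ such that*

$$
\mathcal G\le\delta^2+O\left(\frac{\beta\Delta}T+\sqrt{\frac{\beta\Delta\Lambda\sigma^2}{ET}}\right).
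$$

In the dense bound, drift costs only $O(T^{-2/3})$. By (a), routing raises this cost to order $T^{-1/2}$ and removes the linear speedup in $N$. In (b), small local steps and a large server step restore the mini-batch rate above the floor.

For Question II, say that a router has *load* $p\in[0,1)$ if, in every round,

$$
\frac1E\sum_{e,i}\lambda_i\,\mathbb E[P_i^{t,e}\mid w^t]\succeq pI .
$$

For an MoE, this means that each expert is active in at least a fraction $p$ of the steps, in weighted expectation.

**Theorem 3. Load-Balanced Floor.** *Let $M_V=0$, and put*

$$
\phi_p=(1-p)\min\Big\{\delta^2,\frac{\zeta^2+\sigma^2}p\Big\},\qquad \phi_0=\delta^2 .
$$

*(a) Fix the problem parameters. Along any sequence of instances with load $p$, $H\to0$ and $HT\to\infty$, we have $\limsup\mathcal G\le\phi_p$.*

*(b) Let $\delta^2\le\beta\Delta$ and $n\ge2$. Consider any randomized algorithm that observes only the projections and routed gradients at its query points. On some instance with load $p$, dimension $2n$ and two clients of weights $p,1-p$, its output satisfies $\mathbb E\|\nabla F(\hat w)\|^2\ge(1-1/n)\phi_p$.*

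## 5 Conclusion

Under the conditions of Theorem 2, the worst-case error of routed FedAvg is $\delta^2+\Theta(B+X)$ whenever $B+X\le\beta\Delta$. A server step size suppresses the interaction $X$, and a guaranteed load lowers the floor to $\phi_p$. The lower bounds concern the class of routers allowed by the residual assumption. A particular rule, such as the Fisher-based rule of [2], may behave better. Larger local steps and partial participation are not covered.

## Appendix A. Proofs of Lemmas 1–3

All second moments are finite, since gradients grow at most linearly and projections are non-expansive. The arrays $G,c,d$ are determined before the current sample, so each is orthogonal to $\xi$. Also $G$ is orthogonal to $c$. These facts hold for the windowed averages as well.

**Proof of Lemma 1.** We have $w^{t+1}=w^t-(H/\beta)\bar u^t$, so smoothness gives

$$
F(w^{t+1})\le F(w^t)-\frac H\beta\langle \nabla F(w^t),\bar u^t\rangle+\frac{H^2}{2\beta}\|\bar u^t\|^2 .
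$$

Taking expectations and summing over $t$ proves the first claim. Since $\bar u=\bar v+\bar\xi$ and distinct noises are uncorrelated, $\|\bar u\|_*^2\le2Y^2+2\Lambda\sigma^2/E$. Since $G-v=r-d$,

$$
2\langle G,u\rangle_*=2\langle G,v\rangle_*=\mathcal G+Y^2-\|r-d\|_*^2\ge\mathcal G+Y^2-(\delta+D)^2 .
$$

Substitute both estimates into the first claim and use $2H\le1/2$. ∎

**Proof of Lemma 2.** By smoothness and Cauchy–Schwarz,

$$
\|d_i^{t,e}\|^2\le\frac{h^2}{E^2}\Big\|\sum_{j<e}u_i^{t,j}\Big\|^2\le\frac{h^2e}{E^2}\sum_{j<E}\|u_i^{t,j}\|^2 .
$$

Averaging with $e<m$ gives the first claim. For the second, split the partial sum using $u=(v+c)+\xi$ and apply the triangle inequality in $\|\cdot\|_*$. By the same computation, the part $v+c$ contributes at most $h(Y+Z)/\sqrt2$. The noise sum has second moment at most $e\sigma^2$, so it contributes at most $h\sigma/\sqrt{2E}$. ∎

**Proof of Lemma 3.** Since $P$ is an orthogonal projection, $U^2=\langle g,u\rangle_*$. Lemmas 1 and 2 give

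$$
U^2=\langle G,u\rangle_*+\langle c+\xi,u\rangle_*+\langle d,u\rangle_*\le A+\frac{U^2}8+U\sqrt{Z^2+\sigma^2}+\frac{U^2}{4\sqrt2}.
$$

The third term on the right is at most $U^2/4+Z^2+\sigma^2$, and the first claim follows.

Orthogonality also gives

$$
\|G+c+d\|_m^2\le\|g\|_m^2=\|r\|_m^2+\|u\|_m^2\le\delta^2+EU^2/m .
$$

Therefore

$$
\sqrt{\mathcal G}\le\|G+c\|_m\le\sqrt{\delta^2+EU^2/m}+hU\sqrt{(m-1)/(2E)} .
$$

Square this, using $\sqrt{\delta^2+EU^2/m}\le\delta+U\sqrt{E/m}$ in the cross term:

$$
\mathcal G\le\delta^2+EU^2/m+h\delta U\sqrt{2(m-1)/E}+(\sqrt2h+h^2/2)U^2 .
$$

The last coefficient is at most $1/2\le E/(2m)$. ∎

## Appendix B. Proof of Theorem 1

Let $\omega=\mathcal G-\delta^2$, and assume $\omega>0$. Assumption 2 gives $Z^2\le\zeta^2+M_V\omega$. By Lemma 2,

$$
D\le \frac h{\sqrt2}\big(Y+\nu+\sqrt{M_V\omega}\big).
$$

Use $\delta\sqrt{M_V}\le\nu$, the step-size conditions, and $\sqrt2ab\le a^2/4+2b^2$ to obtain

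$$
2\delta D\le\tfrac14(Y^2+\omega)+2h^2\delta^2+\sqrt2h\delta\nu+2h^2\nu^2,\qquad 
D^2\le\tfrac3{32}(Y^2+\omega)+\tfrac32h^2\nu^2 .
$$

Substitute these into Lemma 1. The $Y^2$ terms are absorbed, leaving $\frac{21}{32}\omega\le\frac72B+2h\delta(\nu+h\delta)$. Hence

$$
\omega\le6B+4h\delta(\nu+h\delta). \tag{2}
$$

Note that $\nu^2\le2(\zeta^2+\sigma^2)\le 2V$, and that $B\le V$.

*Case $h^2\delta^2\le V$.* Here

$$
h\delta(\nu+h\delta)\le3h\delta\sqrt V\le3\min\{(h\delta V)^{2/3},EV\},
$$

so (2) proves the theorem.

*Case $h^2\delta^2>V$.* Now (2) gives $\omega\le18h^2\delta^2\le2\delta^2$. Thus $Z^2\le3\zeta^2$, and $U^2\le9V$ by Lemma 3. Taking $m=1$ in that lemma gives $\omega\le14EV$. Taking $m=\lceil E\tau\rceil$, where $\tau=(V/(h^2\delta^2))^{1/3}\in(0,1)$, gives

$$
\omega\le\frac{27V}{2\tau}+3h\delta\sqrt{2V\tau}\le18(h\delta V)^{2/3}.
$$

Together with (2), these cover all three entries of $X$. ∎

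The untuned bound stated after Theorem 1 follows from (2), using $4h\delta\nu\le2\delta^2+2h^2\nu^2$ and $h^2\nu^2\le(M+\delta^2+\sigma^2)/8$.

**Orthogonality is necessary.** Take $N=\gamma=\beta=1$, $E=2$, exact gradients, and $F(w)=(w_1^2+w_1w_2+w_2^2)/3$. Start where $\nabla F=(\delta,b)$, with $b=\eta\delta/12$. In every round, apply $u=(0,b)$ and then $u=(0,-b)$. The two errors $g-u$ are $(\delta,0)$ and $(\delta-\eta b/3,\ 2b-2\eta b/3)$. The second has squared norm at most $\delta^2-\eta b\delta/3+4b^2=\delta^2$. The server never moves, so $\mathcal G=\delta^2+(h\delta/24)^2$ for every $T$.

## Appendix C. Proof of Theorem 2

The rescaling $F(w)=\tilde F(\beta w)/\beta$ lets us assume $\beta=1$. Then $h=\eta E$ and $A=\Delta/(hT)$. All runs start at the origin, and $\gtrsim$ hides positive absolute constants. We say that a quantity $S$ is *attained* if some instance has $\mathcal G-\delta^2\gtrsim\min\{\Delta,S\}$. A sum of a bounded number of attained quantities is attained, by choosing the instance for the largest.

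### C.1 Common Components

**Frozen expert.** Each instance has $F=\delta f+f^2/4+R$, plus the clock below. The function $R$ is $\frac12$-smooth, with $R(0)-\inf R\le\Delta/3$. The scalar expert $f$ is never activated during the run, so it stays at zero. These terms are together 1-smooth, with gap at most $\delta^2+\Delta/3\le5\Delta/6$.

**Clock.** Add a separate backbone coordinate with a convex, 1-smooth objective. It has slope $-\epsilon_0$ on $[0,hT\epsilon_0]$ and then flattens. Its gap is at most $(hT+1)\epsilon_0^2\le\Delta/6$ for small $\epsilon_0>0$. At step $(t,e)$ its value is $\eta\epsilon_0(tE+e)$. A rule that depends on $(t,e)$ is therefore a function of the current model.

We specify the router and the noise only at the finitely many points that a run can query. Elsewhere the gradient is exact and every expert is active.

**Forces.** We use signs $s=s_i^{t,e}$ in one of two modes.

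- In *client mode*, $\lfloor N/2\rfloor$ clients have $s=1$, equally many have $s=-1$, and any remaining client has $s=0$. A force of size $k$ on a coordinate $y$ adds $ksy$ to $F_i$.
- In *noise mode*, the signs are independent and uniform on $\{\pm1\}$. The force adds $ks$ to the stochastic partial derivative in $y$.

A force changes neither $F$ nor the smoothness constant. It uses at most $k^2$ of the budget $\zeta^2$ or $\sigma^2$, respectively. At each step, averaged over clients, $\mathbb Es=0$ and $\Pr(s=1)\ge1/3$.

**Gate.** Call $Q$ *admissible* if $0\le Q\le1$, $\|\nabla Q\|\le1$, and $\nabla Q$ is 1-Lipschitz. For $\ell>0$, put

$$
\Gamma(f,x)=\ell^2\sin(f/\ell)\,Q(x/\ell).
$$

Almost everywhere, the block-diagonal and off-diagonal parts of its Hessian each have norm at most one. So $\Gamma$ is 2-smooth. Moreover,

$$
|\Gamma|\le\ell^2,\qquad\|\nabla_x\Gamma\|\le\ell,\qquad\nabla_x\Gamma(0,x)=0,\qquad\partial_f\Gamma(0,x)=\ell Q(x/\ell).
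$$

### C.2 Optimization and Noise Terms

Let $b^2=\min\{A,\Delta\}/6$, and let $x$ be a backbone coordinate. Take $R(x)$ with slope $b$ on $[-hTb,\infty)$, flattening to the left with curvature $1/2$. Its gap is $hTb^2+b^2\le\Delta/3$. The run stays on the linear part, so $\mathcal G\ge\delta^2+b^2$ and $A$ is attained.

Fix $\mu=10^{-3}$. If $hT<2/\mu^2$, then $A\gtrsim\Delta$ and the theorem is proved. From now on assume $hT\ge2/\mu^2$.

Next take $R=x^2/4$, with a noise-mode force of size $\sigma$ on the backbone coordinate $x$. For $t\ge1/h$,

$$
\mathbb E(x^t/2)^2=\frac{\eta^2\sigma^2}{4N}\sum_{j<tE}(1-\eta/2)^{2j}\ge\frac{\eta\sigma^2}{8N}.
$$

This covers at least half the rounds, so $h\sigma^2/(NE)$ is attained.

### C.3 Drift and Its Interaction with Routing

We attain $h^2\nu^2$ and $X_1=\min\{h\delta\nu,\nu^2\}$. Assume $\nu>0$. Use client mode if $\zeta\ge\nu/2$, and noise mode otherwise. Let $0<\ell\le h\nu/12$, let $x$ be a backbone block, and put

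$$
Q(x)=1-\exp\Big(-\frac12\sum_j(|x_j|-0.6)_+^2\Big).
$$

To check admissibility, let $z$ be $x$ minus its projection onto the box $\{|x_j|\le0.6\text{ for all }j\}$. The gradient is $e^{-\|z\|^2/2}z$. Almost everywhere the Hessian is $e^{-\|z\|^2/2}(J-zz^\top)$, with $J$ a diagonal 0–1 matrix. Both have norm at most one.

We use the two objectives

$$
R_1=\tfrac\mu2y^2-\mu\Gamma(y,x),\qquad R_2=\tfrac\mu2y^2-\tfrac14\Gamma(f,x).
$$

Both are $\frac12$-smooth. In $R_1$, $y$ is a backbone coordinate with no force. In $R_2$, $y$ is an expert. During a round, $\nabla_xR_1$ moves $x$ by at most $h\mu\ell\le0.1\ell$, and $\nabla_xR_2$ vanishes. Neither moves a coordinate with $|x_j|\le0.6\ell$.

Call a step *open* if $Q(x/\ell)\ge1/25$ at the current local iterate. This holds whenever some $|x_j|\ge0.9\ell$.

**Claim.** *Forces on $x$ that use at most a quarter of the mode's budget can ensure*

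$$
Q(x^t/\ell)=0\ \text{ for all }t,\qquad \operatorname{avg}\Pr(\text{open and }s=1)\ge1/9. \tag{3}
$$

*Proof.* In client mode, let $x$ be scalar, with a force of size $2\ell/h\le\zeta/2$. Since $Q$ is even, clients of opposite signs have opposite $x$-trajectories when started from $x^t=0$. A client of sign zero stays at zero. Hence $x^t=0$ for all $t$. Clients with $s=1$ are open whenever $e\ge E/2$, which covers at least a third of the steps.

In noise mode, give each pair $(i,t)$ its own coordinate $x_{i,t}$. Let $n=\lfloor\sqrt{E/2}\rfloor\ge\sqrt{E/8}$ and $k=\ell/(\eta n)\le\sigma/2$. In round $t$, client $i$ receives a force of size $k$ on $x_{i,t}$ at exactly those steps where $|x_{i,t}|<0.9\ell$.

Let $W$ be the sum of the signs applied so far in this round. Then $|x_{i,t}+\ell W/n|\le0.1\ell$. The force is therefore off when $|W|=n$, so $|W|\le n$ and $|x_{i,t}|\le1.1\ell$ throughout. The other clients leave this coordinate at zero. After averaging, its magnitude is at most $1.1\ell/N\le0.55\ell$, and it never moves again. This proves the first part of (3).

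The expected number of steps with the force on equals the final value of $\mathbb EW^2$, which is at most $n^2\le E/2$. All other steps are open, and the current sign is independent of openness. The averaged probability in (3) is thus at least $1/4$. ∎

**From open steps to a gradient bound.** In both instances below, there is $b>0$ such that $|\mu y|\le b$ throughout and the applied update of $y$ has the form

$$
u_y=\vartheta\mu y-a,\qquad\vartheta\in\{0,1\},\qquad|a|\le b,\qquad\operatorname{avg}\mathbb Ea\ge2\mu b. \tag{4}
$$

Then $|y_i^{t,e}-y^t|\le2hb\le b/2$. Also $|\operatorname{avg}u_y|=|y^T|/(hT)\le\mu b/2$. Averaging (4) gives

$$
2\mu b\le\frac1T\sum_t\mathbb E|\mu y^t|+\mu b .
$$

By (3), server iterates have $\partial_fF=\delta$ and $\partial_yF=\mu y^t$. Jensen's inequality yields

$$
\mathcal G\ge\delta^2+\mu^2b^2. \tag{5}
$$

**First instance.** Use $R_1$ with $\ell=\min\{h\nu/12,\sqrt\Delta\}$ and $b=\mu\ell$. Its gap is at most $\mu\ell^2\le\Delta/3$. The update

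$$
y\leftarrow(1-\eta\mu)y+\eta\mu\ell\cos(y/\ell)Q(x/\ell)
$$

preserves $[0,\ell]$. So (4) holds with $\vartheta=1$ and $a=b\cos(y/\ell)Q(x/\ell)\ge0$, because $\cos(1)/225\ge2\mu$. By (5), $h^2\nu^2$ is attained.

**Second instance.** Assume $\delta>0$. Use $R_2$ with $\ell=\min\{h\nu/12,\delta\}$, so its gap is at most $\Delta/8$. Put a force of size $b$ on $y$, where $b^2=\min\{\delta\ell/400,\nu^2/16\}$. This uses at most another quarter of the budget. The router drops $y$ exactly when the step is open and $s=1$.

Every step preserves $|\mu y|\le b$, and $\partial_fF_i=\delta-\ell Q(x/\ell)/4$ lies in $[0,\delta]$. When $y$ is dropped,

$$
\|r\|^2\le(\delta-\ell/100)^2+4b^2\le\delta^2 .
$$

So the residual bound always holds. If $\chi$ is the indicator of a drop, then (4) holds with $\vartheta=1-\chi$ and $a=b(\chi-s)$, whose averaged mean is at least $b/9$.

By (5), $\min\{h\delta\nu,\delta^2,\nu^2\}$ is attained. This equals $X_1$ when $\delta\ge h\nu$. Otherwise $X_1\le h^2\nu^2$, and the first instance applies. Hence $X_1$ is attained.

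### C.4 Short Activation Windows

Let $E\ge4$ and $\delta>0$. We attain

$$
X_2=\min\{h^2\delta^2,\ (h\delta V)^{2/3},\ EV\}.
$$

Fix an integer $1\le m\le E/4$, and set

$$
\tau=\frac mE,\qquad b^2=\min\Big\{\Big(\frac{h\tau\delta}{4000}\Big)^2,\frac V{1500\tau}\Big\},\qquad\ell=\frac{h\tau b}\pi,\qquad\epsilon=\frac{145b^2}\delta .
$$

Then $\epsilon\le\ell/8$, $\ell\le b\le\delta$ and $b^2\le10^{-9}\Delta$.

**Objective.** Let $x$ and $y$ be scalar experts. If $A\ge V/3$, put $a=0$. Otherwise put $a=2b\sqrt\tau\le b$, and apply a force of size $11a$ to $y$ in the mode with the larger budget. This is allowed because $121a^2\le V/3\le\max\{\zeta^2,\sigma^2\}$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(L)=\min\{1,(2+8L/\Delta)_+\}$. Then $\psi\ge-\Delta/4$, and $\psi(L)=L$ for $L\ge-\Delta/8$. With the admissible function $Q(x)=(1-\cos x)/2$, take

$$
R=\psi(bx+ay)-\frac\epsilon\ell\,\Gamma(f,x).
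$$

Its smoothness constant is at most $16b^2/\Delta+1/4\le1/2$. Its gap is at most $\Delta/4+\epsilon\ell\le\Delta/3$.

**Router.** If $m\le e<E-m$ and $Q(x/\ell)=1$, the router drops $x$, and it also drops $y$ when $s=1$. Otherwise both are active. We always have $\partial_fF_i\in[\delta-\epsilon,\delta]$. At a dropping step,

$$
\|r\|^2\le(\delta-\epsilon)^2+b^2+(12a)^2\le\delta^2-\delta\epsilon+145b^2=\delta^2 .
$$

**Trajectory.** Consider first the ideal run, in which $\psi$ is replaced by the identity. In each round, $x$ moves by $-\pi\ell$ during the first $m$ steps, rests where $Q=1$, and moves by $-\pi\ell$ during the last $m$ steps. All server iterates therefore have $Q=0$, $\partial_fF=\delta$ and $\partial_xF=b$. The true run equals the ideal run if the level $L=bx+ay$ of the latter stays above $-\Delta/8$.

If $a=0$, the total decrease of $L$ is $2hT\tau b^2\le\Delta/8$, so the two runs agree.

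Otherwise put $\rho=ha^2$. In each ideal round, $bx$ decreases by $2h\tau b^2=\rho/2$. The partial derivative $a+11as$ in $y$ has mean $a$. Its value $12a$ is dropped with averaged probability at least $1/6$. Hence $ay$ increases by at least $\rho$ in expectation.

The increments $L^{t+1}-L^t$ are thus independent, with mean at least $\rho/2$. All levels within the round, and $L^{t+1}$, lie within $13\rho\le\Delta/16$ of $L^t$. By Hoeffding's lemma, $\exp(-L^t/(169\rho))$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives

$$
\Pr\big(\min_tL^t\le-\Delta/16\big)\le\exp\big(-\Delta/(2704\rho)\big)\le10^{-3}.
$$

Outside this event the runs agree, and $\|\nabla F(w^t)\|^2\ge\delta^2+b^2$. On it, we still have $\|\nabla F(w^t)\|^2\ge(\delta-\epsilon)^2\ge\delta^2-290b^2$. For either choice of $a$,

$$
\mathcal G-\delta^2\ge b^2/2\gtrsim\min\{h^2\delta^2\tau^2,\ V/\tau\}. \tag{6}
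$$

**Choice of window.** Let $\tau_*=(V/(h^2\delta^2))^{1/3}$. At $\tau_*$, both entries in (6) equal $(h\delta V)^{2/3}$.

- If $\tau_*<1/E$, take $m=1$. The entries are at least $(h\delta V)^{2/3}$ and $EV$, respectively.
- Otherwise take $m=\lfloor E\min\{\tau_*,1/4\}\rfloor$. The first entry is $\gtrsim\min\{(h\delta V)^{2/3},h^2\delta^2\}$, and the second is at least $(h\delta V)^{2/3}$.

Thus $X_2$ is attained.

### C.5 Combining the Instances

The three terms of $B$ are attained by C.2 and C.3. For $X$, there are three cases.

- If $h\delta\le\nu$, then $X\le2h\delta\nu=2X_1$.
- If $h\delta>\nu$ and $E\ge4$, then $X\le2X_2$.
- If $h\delta>\nu$ and $E\le3$, then $X\le3V\le3A+9\nu^2=3A+9X_1$.

Hence $B+X$ is attained. ∎

## Appendix D. Proof of Corollary 1

(a) Let $S=\sigma^2/(NE)+\delta\nu$. Taking $h=\sqrt{\beta\Delta/(ST)}$ in Theorem 1 gives the upper bound for large $T$, since the terms quadratic in $h$ are $O(1/T)$.

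For the lower bound, $V\ge\nu^2/2$ implies $X\ge\frac12\min\{h\delta\nu,\nu^2\}$. So for every $h$,

$$
B+X\ge\tfrac12\min\{A+hS,\ \nu^2\}\ge\min\big\{\sqrt{\beta\Delta S/T},\ \nu^2/2\big\}.
$$

Theorem 2 gives the claim for large $T$.

(b) Take $H=\min\{1/4,\sqrt{\beta\Delta E/(\Lambda\sigma^2T)}\}$, with $H=1/4$ if $\sigma=0$. Choose $0<h\le H$ with $h^2M_V\le1/16$ and $h(\nu+\delta)^2\le\beta\Delta/T$, and put $\gamma=H/h$. Then $h^2\nu^2+X\le\beta\Delta/T$, and Theorem 1 gives the claim. ∎

## Appendix E. Proof of Theorem 3

(a) We have $A\to0$ and $Z\le\zeta$. By Theorem 1 and Lemma 3, $\mathcal G$ and $U$ are bounded. Lemmas 1 and 2 then give $\langle G,u\rangle_*\le o(1)$ and $D\to0$.

Pass to a subsequence on which $\mathcal G$ tends to its limit superior $\mathcal G_\infty$, which we may assume positive. Define $q$ by $\|PG\|_*^2=q\mathcal G$. The load condition gives $p\le q\le1$, and we may also assume $q\to q_\infty$.

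Since $\langle G,r\rangle_*=\langle(I-P)G,r\rangle_*$,

$$
\langle G,u\rangle_*=\mathcal G+\langle G,d\rangle_*-\langle G,r\rangle_*\ge\mathcal G-\delta\sqrt{(1-q)\mathcal G}-o(1).
$$

Hence $\mathcal G_\infty\le(1-p)\delta^2$.

Next, $\|PG-qG\|_*^2=q(1-q)\mathcal G$ and $\langle G,c+\xi\rangle_*=0$. Therefore

$$
\begin{aligned}
\langle G,u\rangle_*&=q\mathcal G+\langle PG-qG,\,c+\xi\rangle_*+\langle PG,d\rangle_*\\
&\ge q\mathcal G-\sqrt{q(1-q)\mathcal G(\zeta^2+\sigma^2)}-o(1).
\end{aligned}
$$

For $p>0$, this gives

$$
\mathcal G_\infty\le\frac{1-q_\infty}{q_\infty}(\zeta^2+\sigma^2)\le\frac{1-p}p(\zeta^2+\sigma^2).
$$

(b) Choose $b_1,b_2\ge0$ with

$$
b_1^2+b_2^2=\phi_p,\qquad pb_1^2\le(1-p)\sigma^2,\qquad pb_2^2\le(1-p)\zeta^2 .
$$

Put $\beta'=(1-p)\beta$, and fix a standard basis vector $\mathbf e_j$ of $\mathbb R^n$. For $k=1,2$, let $\Psi_k$ be the Huber function centered at $\sqrt2(b_k/\beta')\mathbf e_j$. At distance $\varrho$ from its center, it equals $\beta'\varrho^2/2$ if $\varrho\le b_k/\beta'$, and $b_k\varrho-b_k^2/(2\beta')$ otherwise. It is nonnegative and $\beta'$-smooth, with $\|\nabla\Psi_k\|\le b_k$ and $\Psi_k(0)\le b_k^2/\beta'$.

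Take experts $x,y\in\mathbb R^n$, client weights $p$ and $1-p$, and

$$
F_1=\Psi_1(x),\qquad F_2=\Psi_1(x)+\frac{\Psi_2(y)}{1-p}.
$$

Then $F=\Psi_1+\Psi_2$ has gap at most $\phi_p/\beta'\le\Delta$ at the origin.

On either client, with probability $p$ the stochastic gradient in $x$ is zero and $x$ is active. Otherwise it is $\nabla\Psi_1/(1-p)$ and $x$ is dropped. Gradients in $y$ are exact. Client 1 always activates $y$, and client 2 never does.

The load is $p$. The variance, dissimilarity and weighted residual are at most $pb_1^2/(1-p)$, $pb_2^2/(1-p)$ and $\phi_p/(1-p)$, respectively. So Assumptions 1–3 hold.

Every routed gradient is zero, and the routing pattern does not depend on $j$. The law of the output is therefore the same for all $j$. The norm $\|\nabla\Psi_k\|$ equals $b_k$ outside the open ball of radius $b_k/\beta'$ around its center, and these balls are disjoint for distinct $j$. Averaging over $j$ gives

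$$
\mathbb E\|\nabla F(\hat w)\|^2\ge(1-1/n)(b_1^2+b_2^2),
$$

so some $j$ satisfies the claim. ∎
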